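\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bR}{\bm{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\sbeta}{\bm{\beta}^{\star}}
\newcommand{\tbeta}{\tilde{\bm{\beta}}}
\newcommand{\hbeta}{\hat{\bm{\beta}}}
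\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\Hs}{\mathcal{H}_s}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Sparse Varying Index Coefficient Models with $2+\varepsilon$ Moments\\ via a Bounded Stein's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the sparse index vectors of a high-dimensional varying index coefficient model with unknown links, a known design density, and heavy-tailed response, covariates and score. Na, Yang, Wang and Kolar obtained the parametric rate under six moments and asked whether fewer suffice. Li, Tang and Zhang lowered the requirement to four. We show that the threshold for the index is two: any $p>2$ moments give root-$n$ estimation, while $p=2$ does not allow uniform consistency. The rate is $\sqrt{s\log(ed_1/s)/n}$ whenever the sparse linear forms of the score have bounded $p$-th moments, as they do for independent coordinates. For general designs an explicit extra factor appears, and a lower bound shows that it is necessary. We also prove that four moments are needed for root-$n$ estimation of the average derivative, which the earlier estimators target. The main tool is a Stein's identity with bounded test functions, obtained by Lipschitz truncation of the density along planes. It changes the length of the identified vector and leaves its direction unchanged.
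\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the varying index coefficient model of \citet{ma2015},
\begin{equation}\label{eq:model}
y=\sum_{k=1}^{d_2}z_k\, f_k(\ip{\bx}{\sbeta_k})+\epsilon,\qquad \E[\epsilon\mid\bx,\bz]=0 .
\end{equation}
The covariates $\bx\in\R^{d_1}$ and $\bz\in\R^{d_2}$ are independent, the links $f_k$ are unknown, and each index $\sbeta_k$ is a unit vector with at most $s$ nonzero entries. The noise may be asymmetric and heteroscedastic. We observe $n$ independent copies $(y_i,\bX_i,\bZ_i)$ and wish to recover the columns of $\bB^\star=(\sbeta_1,\dots,\sbeta_{d_2})$.

When $\bx$ has a known density $\rho$ with score $S=-\nabla\log\rho$, \citet{na2019} showed how to do this without fitting the links. For standardized, uncorrelated $\bz$, Stein's identity gives
\begin{equation}\label{eq:classical}
\E[y\,z_k\,S(\bx)]=\mu_k\sbeta_k=:\tbeta_k,\qquad \mu_k=\E[f_k'(\ip{\bx}{\sbeta_k})].
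\end{equation}
Their sparse recovery theorem estimates $\tbeta_k$ with $\ell_2$ error of order $\sqrt{s\log(d_1d_2)/n}$, provided that $y$ and the entries of $\bz$ and $S(\bx)$ have bounded sixth moments. They left open whether this condition can be weakened. \citet{li2021} reduced it to four moments.

Four is a natural barrier. Under $p$ moments the product in \eqref{eq:classical} is only guaranteed $p/2$ moments. For $p<4$, the mean of such a variable cannot in general be estimated faster than $n^{-(1-2/p)}$ \citep{devroye2016}. The parameter of the model, however, is only the direction of this mean. We therefore ask:

\medskip
\emph{How many moments are needed to estimate the index $\sbeta_k$ at the parametric rate?}
\medskip

We show that any $p>2$ suffices. Truncating the data perturbs the vector \eqref{eq:classical} in an uncontrolled direction, so the truncation level has to grow with $n$. We truncate the gradient of the \emph{density} instead. This multiplies the identified vector by a scalar, which is harmless for the index, and the truncation level can stay fixed.

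\medskip\noindent{\bf Main Contributions.}
First, we construct a Stein's identity whose test functions are bounded and equal to the score outside an event of small probability. It needs no derivative of the score and no structure of the design. Second, we use it to estimate $\sbeta_k$ at a root-$n$ rate for every $p>2$, both for independent and for dependent entries of $\bz$. For product designs the estimator is explicit and requires $O(nd_1)$ evaluations of univariate functions. Third, we prove lower bounds. They show that our dependence on the sparsity, the signal strength and the design is optimal, that $p=2$ is not enough, and that root-$n$ estimation of $\tbeta_k$ does require four moments.

\medskip\noindent{\bf Related Work.}
The closest results are those of \citet{na2019} and \citet{li2021}. The former truncate the three factors in \eqref{eq:classical} separately, and the latter truncate their product. For the single-index model, which is the case $d_2=1$, \citet{plan2016} treat Gaussian designs and \citet{goldstein2018} treat elliptical ones. For general known designs, \citet{yang2017} and \citet{fan2023} assume four moments of the response and the score, so our results weaken the moment condition in that model too. Second moments of the score are enough when boundedness conditions on the signal and the noise make the variance of the product finite; see, for example, \citet{liu2026}. In our setting this variance can be infinite.

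Several of our ingredients are classical. That a weighted average derivative is proportional to the index is the basis of \citet{powell1989} and \citet{newey1993}. What we add is a weight that has a bounded Stein function and retains the signal, under a moment condition alone. Its construction is a weighted form of the Lipschitz truncation of Sobolev functions \citep{liu1977,acerbi1988}. We aggregate by the median of means \citep[see][]{lugosi2019}, and for dependent $\bz$ we use balancing weights in the spirit of \citet{zubizarreta2015}.

\medskip\noindent{\bf Notations:}
We write $[d]=\{1,\dots,d\}$, $\|U\|_{L_p}=(\E|U|^p)^{1/p}$ and $p'=p/(p-1)$. The $j$-th entry of $S(\bx)$ is $S_j$, and $\be_j$ is the $j$-th basis vector. The map $\Hs$ keeps $s$ entries of largest magnitude and sets the others to zero. The norm $\|\ba\|_{(s)}=\|\Hs(\ba)\|_2$ is the supremum of $\ip{\ba}{\bv}$ over $s$-sparse unit vectors $\bv$. The letters $C,c$ denote positive constants that depend only on $p$ and on the constant $K$ introduced below. An estimator whose definition calls for a division by zero returns $\be_1$.

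\section{Estimation via a Bounded Stein's Identity}\label{sec:stein}

Let $\rho$ be a continuous density on $\R^d$ that is differentiable wherever it is positive. For $\bA\in\R^{d\times2}$, define
\begin{equation}\label{eq:q}
q_{\bA}(\bx)=\inf_{\gamma}\Big\{\rho(\bx+\bA\gamma(1))+\int_0^1\rho(\bx+\bA\gamma(\theta))\,\|\gamma'(\theta)\|_2\,d\theta\Big\},
\end{equation}
where $\gamma:[0,1]\to\R^2$ ranges over polygonal paths with $\gamma(0)=0$. Whatever the value of $d$, this is a shortest path problem in the plane. On $\{\rho>0\}$ put
\[
w_{\bA}(\bx)=\frac{q_{\bA}(\bx)}{\rho(\bx)},\qquad
T_{\bA}(\bx)=-\frac{\nabla_t\, q_{\bA}(\bx+\bA t)\big|_{t=0}}{\rho(\bx)}\in\R^2 .
\]

\begin{theorem}[Bounded Stein's identity]\label{thm:stein}
Let $\bx$ have density $\rho$. Then $T_{\bA}(\bx)$ is defined almost surely, and the following hold.
\begin{enumerate}
\item[(i)] $0\le w_{\bA}\le1$ and $\|T_{\bA}\|_2\le1$ almost surely.
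\item[(ii)] $\E[g(\bx)T_{\bA}(\bx)]=\E[w_{\bA}(\bx)\bA^\top\nabla g(\bx)]$ for every differentiable $g$ with $\E|g|+\E\|\nabla g\|_2<\infty$.
\item[(iii)] For every $p>2$ there is $C_p$, depending only on $p$, such that
\[
P\big(w_{\bA}\ne1\ \text{ or }\ T_{\bA}\ne\bA^\top S\big)\le C_p\,\E\|\bA^\top S\|_2^p .
\]
\end{enumerate}
\end{theorem}

For $g=f_k(\ip{\cdot}{\sbeta_k})$, the right side of (ii) is $\E[w_{\bA}f_k']\,\bA^\top\sbeta_k$. Both of its entries carry the same unknown factor, so their ratio has no truncation bias. Part (iii) will show that this factor is comparable to $\mu_k$. We apply the theorem under the following condition.

\begin{assumption}[Regularity]\label{ass:reg}
The covariates $\bx$ and $\bz$ are independent. The density $\rho$ of $\bx$ is known, continuous, and differentiable wherever it is positive. The matrix $\bSigma=\E[\bz\bz^\top]$ is invertible and has unit diagonal. Each $\sbeta_k$ is an $s$-sparse unit vector, each $f_k$ is differentiable with $\E|f_k'(\ip{\bx}{\sbeta_k})|<\infty$, and $\mu_k>0$.
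\end{assumption}

Given $\mu_k\neq0$, the requirement $\mu_k>0$ only fixes the sign of $\sbeta_k$, since $(f_k,\sbeta_k)$ can be replaced by $(f_k(-\,\cdot),-\sbeta_k)$.

All our estimators use one averaging operation. Fix $k$ and divide the available observations into $m$ blocks of the largest possible common size $b$. For a function $U(y,\bx)$, let
\begin{equation}\label{eq:med}
\Med[U]=\text{the median over blocks $I$ of }\ \frac1b\sum_{i\in I}h_i\,U(y_i,\bX_i),\qquad h_i=\sign(Z_{ik}).
\end{equation}
For vector-valued $U$ the median is taken entrywise.

As a warm-up, suppose that $\rho(\bx)=\prod_j\rho_j(x_j)$, and let $F_j$ be the distribution function of $x_j$. For a level $\tau\ge1$, problem \eqref{eq:q} with $d=1$ and $\bA=(1/\tau,0)$ is solved by straight paths. It leads to
\[
q_j(t)=\inf_{u\in\R}\big\{\rho_j(u)+\tau|F_j(u)-F_j(t)|\big\},\qquad
w_j=\frac{q_j(x_j)}{\rho_j(x_j)},\qquad T_j=-\frac{q_j'(x_j)}{\rho_j(x_j)} .
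\]
Choose a pivot $\hat l\in\arg\max_j|\Med[yT_j]|$ and set
\begin{equation}\label{eq:warm}
\hat r_{\hat l}=\sign\big(\Med[yT_{\hat l}]\big),\qquad
\hat r_j=\frac{\Med[y\,T_j\,w_{\hat l}]}{|\Med[y\,w_j\,T_{\hat l}]|}\quad(j\ne\hat l),\qquad
\hbeta_k=\frac{\Hs(\hat\br)}{\|\Hs(\hat\br)\|_2}.
\end{equation}
This takes $O(nd_1)$ arithmetic operations and evaluations of the univariate functions $w_j,T_j$.

\begin{theorem}[Warm-up]\label{thm:warm}
Suppose that Assumption~\ref{ass:reg} holds, that $\rho$ is a product density, and that $\bz$ has independent centered entries with $\E|z_k|\ge1/K$. Let $2<p\le4$, and assume $\|y\|_{L_p}\le1$ and $\max_j\|S_j\|_{L_p}\le1$. For $\delta\in(0,1)$, take $m=8\lceil\log(2d_1^2/\delta)\rceil\le n$ and $\tau\ge1\vee(C/\mu_k)^{1/(p-2)}$. Then, with probability at least $1-\delta$, the estimator \eqref{eq:warm} satisfies
\[
\|\hbeta_k-\sbeta_k\|_2\le\frac{C\tau^{(4-p)/2}}{\mu_k}\sqrt{\frac{s\log(ed_1/\delta)}{n}} .
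\]
\end{theorem}

The level $\tau$ does not depend on $n$, $s$ or $d_1$. With $\delta=(d_1d_2)^{-3}$ we obtain the rate $\sqrt{s\log(d_1d_2)/n}$ of \citet{na2019} for all $k$ at once, with any $p>2$ in place of six. This covers, for instance, Gamma and Weibull coordinates with shape parameter in $(2,4]$, whose scores have no fourth moment.

\section{Overview of Results}\label{sec:overview}

We now drop the independence of the entries of $\bx$. Higher moments control lower ones, so we take $2<p\le4$ unless stated otherwise.

\begin{assumption}[Finite $p$-th moment]\label{ass:mom}
We have $\|y\|_{L_p}\le1$ and $\max_j\|S_j\|_{L_p}\le1$. The number $\Gamma\in[1,\sqrt s]$ is such that $\|\ip{S}{\bv}\|_{L_p}\le\Gamma$ for all $s$-sparse unit vectors $\bv$.
\end{assumption}

The unit bounds are a normalization. If the $p$-th moments are at most $M_p$, replacing $(y,\bx)$ by $(M_p^{-1/p}y,M_p^{1/p}\bx)$ preserves the indices and multiplies $\mu_k$ by $M_p^{-2/p}$. Thus $\mu_k$ measures the signal relative to the size of the whole response. The second sentence of the assumption is no restriction, because $\Gamma=\sqrt s$ is always admissible. One can take $\Gamma=1$ for spherically symmetric designs, and $\Gamma\le C$ for product designs by the Marcinkiewicz--Zygmund inequality.

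\begin{assumption}[Covariate $\bz$]\label{ass:z}
For some $K\ge1$, one of the following holds.
\begin{enumerate}
\item[(Z1)] $\E[z_l\mid z_k]=0$ for all $l\ne k$, and $\min_k\E|z_k|\ge1/K$.
\item[(Z2)] $\|\ip{\bv}{\bz}\|_{L_2}\le K\|\ip{\bv}{\bz}\|_{L_1}$ for all $\bv\in\R^{d_2}$, and $\max_k(\bSigma^{-1})_{kk}\le K^2$.
\end{enumerate}
\end{assumption}

By H\"older's inequality, (Z1) holds with $K=M_p^{1/(p-2)}$ for independent standardized entries with $\E|z_k|^p\le M_p$. In the same way, the first part of (Z2) follows from $L_p$--$L_2$ equivalence of the linear forms of $\bz$. Theorem~\ref{thm:sharp} shows that, below four moments, uncorrelated entries are not enough.

Table~\ref{tab} lists the rates. Throughout,
\[
\alpha=\frac{4-p}{2(p-2)} .
\]

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Result & Moment condition & Target & Rate\\
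\hline
\citet{na2019} & $p=6$ & $\tbeta_k$ & $\sqrt{s\log(d_1d_2)/n}$\\
\citet{li2021} & $p=4$ & $(\tbeta_k)_{k\in[d_2]}$ & $\sqrt{sd_2\log(d_1d_2)/n}$\\
\hline
Theorem~\ref{thm:main} & $p>2$, $\Gamma\le C$ & $\sbeta_k$ & $\sqrt{s\log(ed_1/s)/n}$\\
Theorem~\ref{thm:main} & $p>2$ & $\sbeta_k$ & $\Gamma^\alpha\sqrt{s\log(ed_1/s)/n}$\\
Corollary~\ref{cor:scale} & $p>2$ & $\tbeta_k$ & $\Gamma^\alpha\sqrt{s\log(ed_1/s)/n}+\Gamma n^{-(1-2/p)}$\\
Theorem~\ref{thm:matrix} & $p>2$ & $\bB^\star$ & $\Gamma^\alpha\sqrt{sd_2\log(ed_1d_2/s)/n}$\\
Theorem~\ref{thm:sharp} & $p=2$ & $\sbeta_k$ & no uniform consistency\\
\hline
\end{tabular}
\caption{Errors in $\ell_2$ or Frobenius norm, with the dependence on the signal strength suppressed. Theorem~\ref{thm:lower} gives the corresponding lower bounds for $\sbeta_k$ and $\tbeta_k$.}
\label{tab}
\end{table}

\section{Sparse Vector Recovery}\label{sec:vector}

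For a general design, a pilot estimate of the index takes the place of the pivot coordinate. We split the sample into two halves and denote the operation \eqref{eq:med} on them by $\Med_1$ and $\Med_2$. From the first half we compute
\[
\htheta=\Hs\big(\Med_1[\check y\,S]\big),\qquad \bu=\htheta/\|\htheta\|_2,\qquad\text{where }\check y=\sign(y)(|y|\wedge\tau).
\]
The pilot is biased, but it only has to be accurate up to a constant. For each $j\in[d_1]$, we apply Theorem~\ref{thm:stein} along $\be_j$ and $\bu$:
\[
\bA_j=\tau^{-1}\big(\be_j,\ \bu/\Gamma\big),\qquad (U_j,V_j)^\top=\tau\,T_{\bA_j}(\bx).
\]
From the second half we then compute
\begin{equation}\label{eq:est}
\hat r_j=\frac{\Med_2[yU_j]}{\max\{\Gamma\Med_2[yV_j],\ \|\htheta\|_2/4\}},\qquad
\hbeta_k=\frac{\Hs(\hat\br)}{\|\Hs(\hat\br)\|_2}.
\end{equation}

\begin{theorem}[Single sparse vector recovery]\label{thm:main}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:mom} and condition (Z1) hold. For $\delta\in(0,1)$, take
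\[
m=8\Big\lceil\log\frac{6d_1}{s\delta}\Big\rceil\le\frac n2,\qquad \tau\ge1\vee\Big(\frac{C\Gamma}{\mu_k}\Big)^{1/(p-2)} .
\]
Then, with probability at least $1-\delta$, the estimator \eqref{eq:est} satisfies
\[
\frac{\|\hbeta_k-\sbeta_k\|_1}{\sqrt{2s}}\le\|\hbeta_k-\sbeta_k\|_2\le\frac{C\tau^{(4-p)/2}}{\mu_k}\sqrt{\frac{s\log(ed_1/(s\delta))}{n}} .
\]
\end{theorem}

There is no restriction on $d_2$. If $\mu_k\ge\mu$ and we choose $\tau\asymp(\Gamma/\mu)^{1/(p-2)}$, the error at a fixed confidence level is of order
\begin{equation}\label{eq:rate}
\mathcal R_n=\frac1\mu\Big(\frac\Gamma\mu\Big)^{\alpha}\sqrt{\frac{s\log(ed_1/s)}{n}} .
\end{equation}

The proof rests on Theorem~\ref{thm:stein} and three lemmas. The first says that the weights $h_i$ isolate the $k$-th term of the model. From now on we abbreviate $f=f_k(\ip{\bx}{\sbeta_k})$ and $f'=f_k'(\ip{\bx}{\sbeta_k})$.

\begin{lemma}\label{lem:weights}
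Suppose that Assumption~\ref{ass:reg} and (Z1) hold and that $\E y^2<\infty$. There is $\nu\in[1/(8K^2),1]$ such that, for every square integrable $T=T(\bx)$, the variable $G=\E[b^{-1}\sum_{i\le b}h_iy_iT(\bX_i)\mid\bZ_1,\dots,\bZ_b]$ satisfies
\[
\E G=\nu\,\E[fT],\qquad \Var(G)\le\frac Cb\,\big\|\E[yT\mid\bz]\big\|_{L_2}^2 .
\]
\end{lemma}

The second controls entrywise medians in the norm $\|\cdot\|_{(s)}$, with no assumption on the dependence between entries.

\begin{lemma}\label{lem:median}
Let $(\bm\zeta^{(l)},\bR^{(l)})$, $l\in[m]$, be independent copies of a pair of random vectors in $\R^d$ with $\max_j\|\zeta_j\|_{L_2}\le\sigma$ and $\E\|\bR\|_{(s)}\le\omega$. Let $\bm\xi$ be the entrywise median of the vectors $\bm\zeta^{(l)}+\bR^{(l)}$. If $m/8$ is an integer and $m\ge8\log(2d/(s\delta))$, then each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
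\item[(a)] $\|\bm\xi\|_{(s)}\le C(\sigma\sqrt s+\omega)$;
\item[(b)] $\sum_jr_j^2\xi_j^2\le C\sigma^2\|\br\|_2^2$, provided that $\bR=0$ and $\br\in\R^d$ is fixed.
\end{enumerate}
\end{lemma}

The third bounds the error of the pilot.

\begin{lemma}\label{lem:pilot}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta/3$,
\[
\|\htheta-\nu\tbeta_k\|_2\le C\big(\tau^{(4-p)/2}\sqrt{sm/n}+\Gamma\tau^{2-p}\big).
\]
\end{lemma}

Once the direction has been estimated, recovering $\tbeta_k$ is a scalar problem. Compute $\hbeta_k$ from half of the data. On the other half, let $\hat\mu_k$ be the median of $8\lceil\log(2/\delta)\rceil$ unweighted block means of $y\,z_k\ip{S}{\hbeta_k}$.

\begin{corollary}\label{cor:scale}
In the setting of Theorem~\ref{thm:main} with $n\ge4m$, with probability at least $1-2\delta$,
\[
\|\hat\mu_k\hbeta_k-\tbeta_k\|_2\le C\tau^{(4-p)/2}\sqrt{\frac{s\log(ed_1/(s\delta))}{n}}+C\Gamma\|z_k\|_{L_p}\Big(\frac{\log(e/\delta)}{n}\Big)^{1-2/p}.
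\]
\end{corollary}

The slow term is paid once, and not once per coordinate. When $\Gamma$, $\tau$ and $\|z_k\|_{L_p}$ are bounded, even $\tbeta_k$ is therefore estimated at the rate $\sqrt{s\log(ed_1/s)/n}$ as soon as $s\log(ed_1/s)\ge n^{4/p-1}$.

\section{Sparse Matrix Recovery}\label{sec:matrix}

For correlated $\bz$, \citet{na2019} and \citet{li2021} multiply by an estimated precision matrix. Below four moments the entries of $\bz\bz^\top$ can have infinite variance, so we avoid that step and change the weights in \eqref{eq:med}. In each block $I$, let $(h_i)_{i\in I}$ be the vector of least Euclidean norm such that
\begin{equation}\label{eq:balance}
\max_{i\in I}|h_i|\le1,\qquad \frac1b\sum_{i\in I}h_i\bZ_i=\frac{\be_k}{4K^2}.
\end{equation}
This is a convex quadratic program. If it is infeasible, set the weights of the block to zero.

\begin{theorem}[Sparse matrix recovery]\label{thm:matrix}
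Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:mom} and condition (Z2) hold, and let $\min_k\mu_k\ge\mu>0$. Take $m=8\lceil\log(6d_1d_2/(s\delta))\rceil$ and $\tau\ge1\vee(C\Gamma/\mu)^{1/(p-2)}$, and assume $n\ge130K^4d_2m$. Let $\hat\bB$ have the columns \eqref{eq:est}, computed with the weights \eqref{eq:balance}. Then, with probability at least $1-\delta$,
\[
\frac{\|\hat\bB-\bB^\star\|_F}{\sqrt{d_2}}\le\max_k\|\hbeta_k-\sbeta_k\|_2\le\frac{C\tau^{(4-p)/2}}{\mu}\sqrt{\frac{s\log(ed_1d_2/(s\delta))}{n}} .
\]
Under (Z1) the same bound holds with the sign weights, and $n\ge2m$ suffices.
\end{theorem}

The theorem needs neither sparsity of $\bSigma^{-1}$ nor a bound on its $\ell_1$ operator norm. The only new ingredient in its proof is the next lemma.

\begin{lemma}\label{lem:balance}
Lemma~\ref{lem:weights} remains true under (Z2) for the weights \eqref{eq:balance}, provided that $b\ge64K^4d_2$.
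\end{lemma}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal M(p,s,\Gamma,\mu)$ be the set of models with $d_2=1$ and $z_1$ uniform on $\{-1,1\}$ that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:mom} with $\mu_1\ge\mu$. We call $\eta$ an \emph{unavoidable error} for a parameter over a set of models if every estimator has $\ell_2$ error at least $\eta$, with probability at least $1/7$, under some model in the set. The estimator is allowed to know the laws of $\bx$ and $\bz$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $2<p\le4$, $s\ge2$, $d_1\ge3s$, $1\le\Gamma\le\sqrt s$ and $0<\mu\le c\Gamma$, and let $\mathcal R_n$ be given by \eqref{eq:rate}. Over $\mathcal M(p,s,\Gamma,\mu)$,
\begin{enumerate}
\item[(a)] $c\,(\mathcal R_n\wedge\Gamma^{-1})$ is an unavoidable error for $\sbeta_1$;
\item[(b)] $c\,\mu(\mathcal R_n\wedge\Gamma^{-1})+c\,\Gamma n^{-(1-2/p)}$ is an unavoidable error for $\tbeta_1$.
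\end{enumerate}
\end{theorem}

At a fixed confidence level, Theorem~\ref{thm:main} and Corollary~\ref{cor:scale} are thus optimal in each of $n,s,d_1,\Gamma$ and $\mu$ whenever $\mathcal R_n\le1/\Gamma$. For bounded $\Gamma$ this includes the whole range in which consistent estimation is possible. If only entrywise moments of the score are controlled, so that $\Gamma=\sqrt s$, the minimax rate for $\sbeta_k$ at constant signal strength and large $n$ is
\[
s^{p/(4p-8)}\sqrt{\log(ed_1/s)/n}.
\]
Part (b) shows that root-$n$ estimation of $\tbeta_k$ is impossible for $p<4$. Our last result shows that $p>2$, and some condition on $\bz$ beyond zero correlation, are both needed.

\begin{theorem}[Sharpness of the assumptions]\label{thm:sharp}
Let $n\ge1$ and $d_1\ge2$.
\begin{enumerate}
\item[(a)] For an absolute constant $\mu_0>0$, the error $1/\sqrt2$ is unavoidable for $\sbeta_1$ over the models in $\mathcal M(2,1,1,\mu_0)$ that have a product design.
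\item[(b)] Let $2<p<4$ and $d_2=\lceil(4n)^{1-2/p}\rceil$. Consider the models that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:mom} with Gaussian $\bx$, $s=2$, $\mu_1\ge c$, $\E\bz=0$, $\bSigma=\bm I$ and $\max_k\|z_k\|_{L_p}\le C$. Over these models, $c\,n^{-(1-2/p)}$ is an unavoidable error for $\sbeta_1$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The moment question of \citet{na2019} has two answers. Root-$n$ estimation of the average derivative $\tbeta_k$ needs four moments, whereas root-$n$ estimation of the index $\sbeta_k$ is possible exactly when $p>2$. The difference arises because the bias of truncation can be placed entirely in the scalar $\mu_k$.

Some questions remain. Our estimators take as inputs an upper bound on $s$ and a lower bound on $\mu_k$. For designs that are not products they use the exact solution of the planar problem \eqref{eq:q}, and we have not analyzed its numerical approximation. For unbounded $\Gamma$, the upper and lower bounds need not match when $\mathcal R_n>1/\Gamma$. Finally, we have not treated low-rank $\bB^\star$ below four moments.

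\appendix
\numberwithin{equation}{section}

\section{Proofs of Lemmas}

We first collect four elementary facts.

\medskip\noindent\emph{Absolute continuity.} A function that is differentiable on an open set $O\subset\R$, with locally integrable derivative, is locally absolutely continuous on $O$ \citep[Theorem 7.21]{rudin1987}. Suppose that a continuous $\psi:\R\to\R$ vanishes outside $O$ and is locally absolutely continuous on $O$, and that $\bm 1_O\psi'$ is locally integrable on $\R$. Summing over the components of $O\cap(t_0,t_1)$ gives
\begin{equation}\label{eq:ac}
\psi(t_1)-\psi(t_0)=\int_{t_0}^{t_1}\bm 1_O\,\psi'\qquad\text{for all }t_0<t_1 .
\end{equation}

\noindent\emph{Integration by parts.} Fix a vector $\ba$. Let $0\le q\le\rho$ be such that, on almost every line parallel to $\ba$, $q$ is continuous and is locally absolutely continuous on $\{\rho>0\}$. Put $T=-\partial_{\ba}q/\rho$. If $g$ is differentiable and $g$, $gT$ and $\partial_{\ba}g$ have finite expectations, then
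\begin{equation}\label{eq:ibp}
\E[gT]=\E[(q/\rho)\,\partial_{\ba}g].
\end{equation}
Indeed, by Fubini's theorem, on almost every such line $\psi=gq$ satisfies \eqref{eq:ac} with $O=\{\rho>0\}$, and both $\psi$ and $\bm 1_O\psi'$ are integrable. So $\psi$ tends to zero at $\pm\infty$ and $\int\bm 1_O\psi'=0$. Integrating over the lines gives \eqref{eq:ibp}. The choice $q=\rho$ yields $\E S=0$ and $\E[fS]=\tbeta_k$. Here we use that all the variables $f_l(\ip{\bx}{\sbeta_l})$ are square integrable: their vector $\bm F$ satisfies $\E[\bm F^\top\bSigma\bm F]\le\E y^2$.

\medskip\noindent\emph{H\"older's inequality.} For $2<p\le4$ and random variables $W,W_0$,
\begin{align}
|W|\le\tau,\quad \|W\|_{L_p}\le C,\quad \|W_0\|_{L_p}\le1\quad&\Longrightarrow\quad\|WW_0\|_{L_2}\le C\tau^{(4-p)/2},\label{eq:var}\\
P(W\ne0)\le C\tau^{-p},\quad \|W\|_{L_p}\le C\quad&\Longrightarrow\quad\|W\|_{L_{p'}}\le C\tau^{2-p}.\label{eq:bias}
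\end{align}
The first follows from $W^2W_0^2\le\tau^{4-p}|W|^{p-2}W_0^2$, and the second from $\|W\|_{L_{p'}}\le\|W\|_{L_p}P(W\neq0)^{1-2/p}$.

\medskip\noindent\emph{Hard thresholding.} If $\br\ne0$ is $s$-sparse, then
\begin{equation}\label{eq:ht}
\|\Hs(\hat\br)-\br\|_2\le3\|\hat\br-\br\|_{(s)},\qquad
\Big\|\frac{\Hs(\hat\br)}{\|\Hs(\hat\br)\|_2}-\frac{\br}{\|\br\|_2}\Big\|_2\le\frac{6\|\hat\br-\br\|_{(s)}}{\|\br\|_2}.
\end{equation}
To see this, let $J$ be the selected set and let $I$ be a set of size $s$ containing the support of $\br$. The error on $J$ is at most $\|\hat\br-\br\|_{(s)}$. Also $\|\hat\br_{I\setminus J}\|_2\le\|\hat\br_{J\setminus I}\|_2\le\|\hat\br-\br\|_{(s)}$, so $\|\br_{I\setminus J}\|_2\le2\|\hat\br-\br\|_{(s)}$. The second bound follows from $\|\ba/\|\ba\|_2-\br/\|\br\|_2\|_2\le2\|\ba-\br\|_2/\|\br\|_2$.

\subsection{Proof of Lemma~\ref{lem:weights}}

Let $\ba=\E[\bm FT]$, so that $a_k=\E[fT]$. Since $\bx$ and $\bz$ are independent, $\E[yT\mid\bz]=\ip{\bz}{\ba}$ and
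\begin{equation}\label{eq:G}
G=\frac1b\sum_{i\le b}h_i\ip{\bZ_i}{\ba}.
\end{equation}
For the sign weights the summands are independent. Under (Z1) they have mean $a_k\E|z_k|$ and second moment at most $\|\ip{\bz}{\ba}\|_{L_2}^2$. The lemma follows with $\nu=\E|z_k|$. \qed

\medskip
Two consequences will be used repeatedly. They rely only on the conclusion of the lemma, on $|h_i|\le1$, and on the independence of the observations given $\bZ_1,\dots,\bZ_b$:
\begin{equation}\label{eq:block}
\nu\,|\E[fT]|\le\E|yT|\le\|y\|_{L_p}\|T\|_{L_{p'}},\qquad
\Big\|\frac1b\sum_{i\le b}h_iy_iT(\bX_i)-\nu\E[fT]\Big\|_{L_2}\le\frac{C\|yT\|_{L_2}}{\sqrt b}.
\end{equation}
For the second, add to $\Var(G)$ the expected conditional variance, which is at most $\|yT\|_{L_2}^2/b$.

\subsection{Proof of Lemma~\ref{lem:median}}

Let $\zeta_j^*$ be the $(m/4)$-th largest of $|\zeta_j^{(1)}|,\dots,|\zeta_j^{(m)}|$. By independence across $l$,
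\[
\E(\zeta_j^*)^{m/2}\le\sum_{|I|=m/4}\E\prod_{l\in I}(\zeta_j^{(l)})^2\le(4\sigma)^{m/2}.
\]
The power mean inequality and Markov's inequality give, with probability at least $1-\delta/2$,
\[
\frac{\|\bm\zeta^*\|_{(s)}}{\sqrt s}\le\Big(\frac1s\sum_{j\le d}(\zeta_j^*)^{m/2}\Big)^{2/m}\le4\sigma\Big(\frac{2d}{s\delta}\Big)^{2/m}\le4e^{1/4}\sigma .
\]
Call $l$ good if $\|\bR^{(l)}\|_{(s)}\le2^8e\,\omega$. The probability that at least $m/8$ indices are not good is at most $2^m(2^8e)^{-m/8}=e^{-m/8}\le\delta/2$. Suppose this does not happen.

For each $j$, at least $m/2$ indices satisfy $|\zeta_j^{(l)}+R_j^{(l)}|\ge|\xi_j|$. At least $m/8$ of them are good and have $|\zeta_j^{(l)}|\le\zeta_j^*$. Hence
\[
|\xi_j|\le\zeta_j^*+\frac8m\sum_{l\text{ good}}|R_j^{(l)}| .
\]
The norm $\|\cdot\|_{(s)}$ is monotone in the absolute values of the entries, so the triangle inequality proves (a).

For (b), assume $\|\br\|_2=1$ and note that $|\xi_j|\le\zeta_j^*$. By Jensen's and Markov's inequalities, with probability at least $1-\delta$,
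\[
\sum_jr_j^2\xi_j^2\le\Big(\sum_jr_j^2(\zeta_j^*)^{m/2}\Big)^{4/m}\le16\sigma^2\delta^{-4/m}\le16e^{1/2}\sigma^2 .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:pilot}}

Consider one block, and let $\E_Z$ denote expectation given its $\bZ_i$. Put
\[
\bm M=\frac1b\sum_ih_i\check y_iS(\bX_i),\qquad \bm G=\E_Z\Big[\frac1b\sum_ih_iy_iS(\bX_i)\Big].
\]
Then $\bm M-\nu\tbeta_k=\bm\zeta+\bR$, where
\[
\bm\zeta=(\bm M-\E_Z\bm M)+(\bm G-\nu\tbeta_k),\qquad \bR=\frac1b\sum_ih_i\,\E[(\check y_i-y_i)S(\bX_i)\mid\bZ_i].
\]
By \eqref{eq:var}, $\|M_j-\E_ZM_j\|_{L_2}\le\|\check yS_j\|_{L_2}/\sqrt b\le C\tau^{(4-p)/2}/\sqrt b$. The independence of $\bx$ and $\bz$ and the conditional Cauchy--Schwarz inequality give $\|\E[yS_j\mid\bz]\|_{L_2}\le1$. So Lemma~\ref{lem:weights} yields $\|G_j-\nu\tilde\beta_{kj}\|_{L_2}\le C/\sqrt b$. As $\tau\ge1$, we get $\|\zeta_j\|_{L_2}\le C\tau^{(4-p)/2}/\sqrt b$.

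Next, the conditional H\"older inequality, applied to a countable dense set of $s$-sparse unit vectors, gives
\[
\big\|\E[(\check y-y)S\mid\bz]\big\|_{(s)}\le\Gamma\,\E\big[|\check y-y|^{p'}\mid\bz\big]^{1/p'} .
\]
Since $P(\check y\ne y)\le\tau^{-p}$, Jensen's inequality and \eqref{eq:bias} show that $\E\|\bR\|_{(s)}\le C\Gamma\tau^{2-p}$. Now apply Lemma~\ref{lem:median}(a) with $\delta/3$ and then \eqref{eq:ht}, using $b\ge n/(4m)$. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $\psi(t)=|t|\wedge K$ and $\mathcal V=\{\bv:\bv^\top\bSigma\bv=1\}$. Since $\psi(t)\ge|t|-t^2/(4K)$, condition (Z2) gives $\E\psi(\ip{\bv}{\bz})\ge3/(4K)$ on $\mathcal V$. Let
\[
W=\sup_{\bv\in\mathcal V}\Big\{\E\psi(\ip{\bv}{\bz})-\frac1b\sum_{i\le b}\psi(\ip{\bv}{\bZ_i})\Big\}.
\]
Symmetrization and contraction give $\E W\le2\sqrt{d_2/b}\le1/(4K)$. Changing one $\bZ_i$ changes $W$ by at most $K/b$, so the bounded differences inequality gives $P(W>1/(2K))\le e^{-b/(8K^4)}$. When $W\le1/(2K)$, every $\bv\in\R^{d_2}$ satisfies
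\[
\frac1b\sum_{i\le b}|\ip{\bv}{\bZ_i}|\ge\frac{(\bv^\top\bSigma\bv)^{1/2}}{4K}\ge\frac{|v_k|}{4K^2},
\]
because $v_k^2\le(\bSigma^{-1})_{kk}\,\bv^\top\bSigma\bv$. The left side is the support function of the compact convex set $\{b^{-1}\sum_ih_i\bZ_i:\max_i|h_i|\le1\}$. This set therefore contains $\be_k/(4K^2)$.

Thus \eqref{eq:balance} is infeasible with probability $\pi\le e^{-b/(8K^4)}\le\min\{1/2,\,8K^4/b\}$. By \eqref{eq:G}, $G$ equals $a_k/(4K^2)$ when the program is feasible, and zero otherwise. So we may take $\nu=(1-\pi)/(4K^2)$, and $\Var(G)\le a_k^2/(2b)\le K^2\|\ip{\bz}{\ba}\|_{L_2}^2/b$. \qed

\section{Proofs of Theorems and Corollaries}

\subsection{Proof of Theorem~\ref{thm:stein}}

\emph{Parts (i) and (ii).} The constant path gives $0\le q_{\bA}\le\rho$. As an infimum of continuous functions, $q_{\bA}$ is Borel. Prepending a segment to a path shows that
\[
|q_{\bA}(\bx+\bA t)-q_{\bA}(\bx+\bA t')|\le\|t-t'\|_2\max_{t''\in[t,t']}\rho(\bx+\bA t'').
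\]
So $t\mapsto q_{\bA}(\bx+\bA t)$ is locally Lipschitz. Let $N$ be the set of $\bx$ for which this map is not differentiable at $0$. By Rademacher's theorem, $\int_{\R^2}\bm1_N(\bx+\bA t)\,dt=0$ for every $\bx$. Integrating over $\bx$ shows that $N$ is a null set. The displayed bound and the continuity of $\rho$ now give (i). Part (ii) is \eqref{eq:ibp}, applied to each column of $\bA$.

\medskip\noindent\emph{Part (iii).} Suppose that $\bx\notin N$ and $q_{\bA}(\bx)=\rho(\bx)>0$. Then $t\mapsto(\rho-q_{\bA})(\bx+\bA t)$ has a minimum at $0$, so $T_{\bA}(\bx)=\bA^\top S(\bx)$. It therefore suffices to bound the probability of $\mathcal B=\{q_{\bA}<\rho\}$. We may assume $\E\|\bA^\top S\|_2^p<\infty$, and we set $S=0$ on $\{\rho=0\}$.

We use two results from \citet[Sections 4.5.3 and 1.5.2]{evans1992}. Morrey's inequality states that, for $p>2$, a continuous $\phi\in W^{1,p}_{\rm loc}(\R^2)$ and a closed disc $D$ of radius $\ell$ satisfy
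\[
\max_D\phi-\min_D\phi\le C\ell\Big(\frac1{|D|}\int_D\|\nabla\phi\|_2^p\Big)^{1/p}.
\]
Besicovitch's theorem states that a family of nondegenerate closed discs with bounded radii has a countable subfamily that covers all the centers and whose overlap is bounded by an absolute constant.

Fix $\bx$, and for $t\in\R^2$ put
\[
\varrho(t)=\rho(\bx+\bA t),\qquad H(t)=\|\bA^\top S(\bx+\bA t)\|_2^p\,\varrho(t),\qquad \phi=\varrho^{1/p}.
\]
For almost every $\bx$ the function $H$ is locally integrable, and we consider only such $\bx$. On $\{\varrho>0\}$ we have $\|\nabla\phi\|_2^p=p^{-p}H$. By \eqref{eq:ac} on almost every line parallel to an axis, $\phi\in W^{1,p}_{\rm loc}(\R^2)$, with weak gradient zero on $\{\varrho=0\}$.

Suppose that $\bx+\bA t\in\mathcal B$. Then $\varrho(t)>0$, and some path $\gamma$ from $t$ to a point $t_1$ has $\int_\gamma\varrho<\varrho(t)-\varrho(t_1)$, the integral being with respect to arc length. Let $t'$ be the first point of $\gamma$ at which $\varrho=\varrho(t)/2$, and let $t'=t_1$ if there is no such point. In both cases $\varrho\ge\varrho(t)/2$ along $\gamma$ up to $t'$, and $0<\varrho(t)-\varrho(t_1)\le2(\varrho(t)-\varrho(t'))$. With $\ell=\|t-t'\|_2$, this gives $\ell\varrho(t)/2<2(\varrho(t)-\varrho(t'))$, so
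\[
0<\ell<4\Big(1-\frac{\varrho(t')}{\varrho(t)}\Big)\le2 .
\]
Since $1-\theta^{1/p}\ge(1-\theta)/p$ for $\theta\in[0,1]$, it follows that $\phi(t)-\phi(t')\ge\ell\,\phi(t)/(4p)$.

Let $D_t$ be the closed disc with center $t$ and radius $\ell$, and let $\bar H$ be the average of $H$ over $D_t$. Morrey's inequality and the last bound give $\phi(t)\le C\bar H^{1/p}$. A second use of Morrey's inequality, with $\ell\le2$, gives $\max_{D_t}\phi\le C\bar H^{1/p}$. Hence
\[
\int_{D_t}\varrho\le C\int_{D_t}H .
\]
Let $\mathbb D$ be the unit disc. The discs $D_t$ with $t\in\mathbb D$ and $\bx+\bA t\in\mathcal B$ lie in $3\mathbb D$, so Besicovitch's theorem yields
\[
\int_{\mathbb D}\bm1_{\mathcal B}(\bx+\bA t)\,\rho(\bx+\bA t)\,dt\le C\int_{3\mathbb D}\|\bA^\top S(\bx+\bA t)\|_2^p\,\rho(\bx+\bA t)\,dt .
\]
Integrating over $\bx\in\R^d$ gives $|\mathbb D|\,P(\mathcal B)\le C|3\mathbb D|\,\E\|\bA^\top S\|_2^p$, which proves (iii). No step required $\bA$ to have rank two. \qed

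\subsection{Proof of Theorem~\ref{thm:warm}}

Write $\bbeta=\sbeta_k$ and $\kappa=\nu\mu_k$. Theorem~\ref{thm:stein} with $d=1$ shows that $|T_j|\le\tau$, and that $(w_j,T_j)=(1,S_j)$ outside an event of probability at most $C\tau^{-p}$. In particular $\|T_j\|_{L_p}\le C$.

For $J\subset[d_1]$ with $1\le|J|\le2$, let $w_J=\prod_{j\in J}w_j$ and $\kappa_J=\nu\E[w_Jf']$. Define $T_i^J=T_iw_{J\setminus\{i\}}$ for $i\in J$, and $T_i^J=S_iw_J$ for $i\notin J$. By \eqref{eq:ibp} with $q=\rho w_J$, we have $\nu\E[fT_i^J]=\kappa_J\beta_i$ for all $i$. Hence $\kappa_J-\kappa=\nu\E[fW]$, where
\[
W=\ip{T^J-S}{\bbeta}=(w_J-1)\sum_{i\notin J}\beta_iS_i+\sum_{i\in J}\beta_i(T_i^J-S_i).
\]
The $S_i$ are independent and centered, so $\|W\|_{L_p}\le C$ by the Marcinkiewicz--Zygmund inequality. Also $P(W\ne0)\le C\tau^{-p}$. By \eqref{eq:block} and \eqref{eq:bias}, $|\kappa_J-\kappa|\le C\tau^{2-p}$. The choice of $\tau$ then gives $\kappa_J\in[\kappa/2,2\kappa]$.

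There are $d_1^2$ pairs $(i,J)$ with $i\in J$. By \eqref{eq:var}, \eqref{eq:block} and Lemma~\ref{lem:median}(a) with sparsity one, with probability at least $1-\delta$ all of them satisfy
\[
|\Med[yT_i^J]-\kappa_J\beta_i|\le\Delta:=C\tau^{(4-p)/2}\sqrt{m/n}.
\]
The error never exceeds $2$, so we may assume $\Delta\sqrt s\le\kappa/16$. Then $\Delta\le\kappa\|\bbeta\|_\infty/16$. The pivot $l=\hat l$ satisfies $2\kappa|\beta_l|+\Delta\ge\kappa\|\bbeta\|_\infty/2-\Delta$. Therefore $|\beta_l|\ge3\|\bbeta\|_\infty/16$ and $\Delta\le\kappa|\beta_l|/3$.

Let $\br=\bbeta/|\beta_l|$. It follows that $\hat r_l=r_l$, and that each denominator in the definition of $\hat r_j$ is at least $\kappa|\beta_l|/6$. So
\[
|\hat r_j-r_j|\le\frac{6(1+|r_j|)\Delta}{\kappa|\beta_l|}\le\frac{38\Delta}{\kappa}\,\|\br\|_2 .
\]
By \eqref{eq:ht}, $\|\hbeta_k-\bbeta\|_2\le228\sqrt s\,\Delta/\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

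Write $\bbeta=\sbeta_k$, $\kappa=\nu\mu_k$ and $\Delta=\tau^{(4-p)/2}\sqrt{m/n}$. We may assume $\Delta\sqrt s\le c\kappa$ for a small $c$, since otherwise the claim is trivial. By Lemma~\ref{lem:pilot} and the choice of $\tau$, with probability at least $1-\delta/3$ we have $\|\htheta-\kappa\bbeta\|_2\le\kappa/4$. Condition on a first half of the sample for which this holds. Then $\bu$ is an $s$-sparse unit vector with $\|\bu-\bbeta\|_2\le1/2$, and
\[
\ip{\bu}{\bbeta}\ge\frac78,\qquad \lambda:=\frac{\|\htheta\|_2}4\in\Big[\frac{3\kappa}{16},\frac{5\kappa}{16}\Big].
\]

Assumption~\ref{ass:mom} gives $\E\|\bA_j^\top S\|_2^p\le(2/\tau)^p$. By Theorem~\ref{thm:stein}, $|U_j|\vee|V_j|\le\tau$, and $(U_j,V_j)=(S_j,\ip{S}{\bu}/\Gamma)$ outside an event of probability at most $C\tau^{-p}$. In particular $\|U_j\|_{L_p}\vee\|V_j\|_{L_p}\le C$.

Let $\br=\bbeta/\ip{\bu}{\bbeta}$, so that $1\le\|\br\|_2\le8/7$. Let $D_j=\nu\E[w_{\bA_j}f']\ip{\bu}{\bbeta}$. Theorem~\ref{thm:stein}(ii) gives the exact identities
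\begin{equation}\label{eq:exact}
\nu\E[fU_j]=r_jD_j,\qquad \Gamma\nu\E[fV_j]=D_j .
\end{equation}
We also have $\nu\E[f\ip{S}{\bu}]=\kappa\ip{\bu}{\bbeta}$. So \eqref{eq:block}, \eqref{eq:bias} and the choice of $\tau$ yield
\[
|D_j-\kappa\ip{\bu}{\bbeta}|\le\Gamma\,\big\|V_j-\ip{S}{\bu}/\Gamma\big\|_{L_{p'}}\le C\Gamma\tau^{2-p}\le\kappa/4 .
\]
Hence $D_j\ge5\kappa/8\ge\lambda$ for every $j$.

Put $\xi_j=\Med_2[yU_j]-r_jD_j$ and $\xi_j'=\Gamma\Med_2[yV_j]-D_j$. The denominator of $\hat r_j$ is at least $\lambda$. Because $D_j\ge\lambda$, it is also within $|\xi_j'|$ of $D_j$. Therefore
\[
|\hat r_j-r_j|\le\frac{|\xi_j|+|r_j\xi_j'|}{\lambda}.
\]
By \eqref{eq:exact}, \eqref{eq:block} and \eqref{eq:var}, $\xi_j$ and $\xi_j'$ are medians of block errors whose $L_2$ norms are at most $C\Delta$ and $C\Gamma\Delta$, respectively. By the two parts of Lemma~\ref{lem:median}, with conditional probability at least $1-2\delta/3$,
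\[
\|\bm\xi\|_{(s)}\le C\Delta\sqrt s,\qquad\Big(\sum_j(r_j\xi_j')^2\Big)^{1/2}\le C\Gamma\Delta\le C\Delta\sqrt s .
\]
So $\|\hat\br-\br\|_{(s)}\le C\Delta\sqrt s/\kappa$, and \eqref{eq:ht} gives the $\ell_2$ bound. The $\ell_1$ bound holds because $\hbeta_k-\bbeta$ has at most $2s$ nonzero entries. \qed

\subsection{Proof of Corollary~\ref{cor:scale}}

Condition on $\hbeta_k$, which is an $s$-sparse unit vector. The variable $W=yz_k\ip{S}{\hbeta_k}$ has mean $\ip{\tbeta_k}{\hbeta_k}$. By the independence of $\bx$ and $\bz$, $\|W\|_{L_{p/2}}\le\Gamma\|z_k\|_{L_p}$.

For independent centered variables and $1\le\theta\le2$, we have $\E|\sum_iW_i|^\theta\le2\sum_i\E|W_i|^\theta$ \citep{vonbahr1965}. So the mean of a block of size $b$ has expected absolute error at most $C\Gamma\|z_k\|_{L_p}b^{-(1-2/p)}$. Apply Lemma~\ref{lem:median}(a) in dimension one with $\bm\zeta=0$. With probability at least $1-\delta$, it bounds $|\hat\mu_k-\ip{\tbeta_k}{\hbeta_k}|$ by the second term of the claim.

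Finally, $\ip{\tbeta_k}{\hbeta_k}\hbeta_k$ is the point of $\R\hbeta_k$ closest to $\tbeta_k$. Its distance from $\tbeta_k$ is thus at most $\mu_k\|\hbeta_k-\sbeta_k\|_2$, and Theorem~\ref{thm:main} gives the first term. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

The proofs of Lemma~\ref{lem:pilot} and Theorem~\ref{thm:main} use three properties of the weights: they are bounded by one, they are functions of the $\bZ_i$ of their own block, and they satisfy the conclusion of Lemma~\ref{lem:weights}. Since $b=\lfloor n/(2m)\rfloor\ge64K^4d_2$, Lemma~\ref{lem:balance} shows that the weights \eqref{eq:balance} have all three. Apply Theorem~\ref{thm:main} with $\delta/d_2$ and take a union bound over $k$. The same union bound proves the claim under (Z1). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two results from \citet[Corollary 2.18 and Lemma 4.10]{massart2007}. The first is Birg\'e's lemma. If $M\ge2$ laws $P_i$ have pairwise Kullback--Leibler divergences at most $\frac12\log M$, and the events $E_i$ are disjoint, then $\min_iP_i(E_i)\le2e/(2e+1)<6/7$. Half the smallest distance between the corresponding parameters is then an unavoidable error. The second is a packing bound. For $d\ge4s_0$ there is a set of binary vectors of length $d$ and weight $s_0$, with Hamming distances larger than $s_0/2$, whose log-cardinality is at least $0.233\,s_0\log(d/s_0)$.

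Let $g(t)=te^{-t^2/2}$. Both $g$ and $g'$ are bounded by one and vanish at infinity. For a standard normal $N$,
\begin{equation}\label{eq:g}
\E g'(\sigma N)=(1+\sigma^2)^{-3/2}.
\end{equation}

\noindent\emph{The design.} Let $\bbeta_0$ be the unit vector with equal positive entries in the first $\lceil s/2\rceil$ coordinates and zeros elsewhere. Let $\bLambda^{-1}=\bm I+(\Gamma^2-1)\bbeta_0\bbeta_0^\top$. Put $\tau_0=1$ and $\tau_2=(4n)^{1/p}$. The numbers $\tau_1\ge2$ and $L\ge1$ are chosen below. Draw a label $\ell\in\{0,1,2\}$ with $P(\ell=i)=\tau_i^{-p}$ for $i=1,2$. Given $\ell=0,1,2$, draw $\bx$ from
\[
N(0,L^2\bm I),\qquad N(0,\tau_1^{-2}\bLambda),\qquad N(L\bbeta_0,\tau_2^{-2}\bLambda),
\]
respectively. Let $\epsilon=\tau_\ell N$ with $N$ independent of $(\ell,\bx,z_1)$. Then $\E[\epsilon\mid\bx,z_1]=0$ and $\|\epsilon\|_{L_p}\le C$.

The score of the mixture is the conditional expectation, given $\bx$, of the score of component $\ell$. So Jensen's inequality gives $\|\ip{S}{\bv}\|_{L_p}\le C(\bv^\top\bLambda^{-1}\bv)^{1/2}$. We have $\be_j^\top\bLambda^{-1}\be_j\le1+2\Gamma^2/s\le3$ and $\bLambda^{-1}\preceq\Gamma^2\bm I$. Hence $\|S_j\|_{L_p}\le C$, and $\|\ip{S}{\bv}\|_{L_p}\le C\Gamma$ for all unit vectors $\bv$.

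\medskip\noindent\emph{The models.} By the packing bound there is a set $\mathcal V$ of nonnegative $\lfloor s/2\rfloor$-sparse unit vectors, supported outside the support of $\bbeta_0$, such that $\log|\mathcal V|\ge cs\log(ed_1/s)$ and $1/2\le\|\bv-\bv'\|_2^2\le2$ for $\bv\ne\bv'$. Let
\[
\eta=\frac1{2\Gamma}\min\Big\{1,\sqrt{\tau_1^p\log|\mathcal V|/n}\Big\},\qquad \bbeta_{\bv}=\sqrt{1-\eta^2}\,\bbeta_0+\eta\bv,
\]
and let
\[
\varphi_1(t)=\tau_1g(\tau_1\Gamma t),\qquad\varphi_2(t)=\tau_2g(\tau_2\Gamma(t-L)).
\]
For $\bv\in\mathcal V$, model $P_{\bv}$ has index $\bbeta_{\bv}$ and link $\varphi_1$. Models $Q_0$ and $Q_1$ have index $\bbeta_0$ and links $\varphi_1$ and $\varphi_1+\varphi_2$.

Let $L\to\infty$ with everything else fixed. On $\{\ell\ne i\}$, the argument of $g$ in $\varphi_i$ diverges in probability. By bounded convergence, this event contributes $o(1)$ to every moment of $\varphi_i$ and $\varphi_i'$. In particular $\|y\|_{L_p}\le C$ in all the models for large $L$.

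Given $\ell=1$, the argument of $g$ in $\varphi_1$ is centered normal, with variance $1$ or $1-\eta^2+\Gamma^2\eta^2\le2$. By \eqref{eq:g}, all the models have $\mu_1\ge\Gamma\tau_1^{2-p}/6$ for large $L$.

We now replace $(y,\bx)$ by $(y/C_0,C_0\bx)$, for a constant $C_0$ that makes Assumption~\ref{ass:mom} hold. This divides $\mu_1$ by $C_0^2$ and changes neither indices nor divergences. Define $\tau_1$ by $\Gamma\tau_1^{2-p}=6C_0^2\mu$. Then $\tau_1\ge2$ because $\mu\le c\Gamma$, and all the rescaled models belong to $\mathcal M(p,s,\Gamma,\mu)$.

\medskip\noindent\emph{Part (a).} Revealing the label can only increase divergences. The function $g$ is $1$-Lipschitz, and $\bbeta_{\bv}-\bbeta_{\bv'}$ is orthogonal to $\bbeta_0$. So for large $L$,
\[
\mathrm{KL}(P_{\bv},P_{\bv'})\le\E\frac{\big(\varphi_1(\ip{\bx}{\bbeta_{\bv}})-\varphi_1(\ip{\bx}{\bbeta_{\bv'}})\big)^2}{2\tau_\ell^2}\le\tau_1^{-p}\Gamma^2\eta^2+o(1)\le\frac{\log|\mathcal V|}{2n}.
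\]
The indices are $\eta/\sqrt2$-separated, so $\eta/3$ is an unavoidable error. Since
\[
\tau_1^{p/2}/\Gamma=\tau_1^{(4-p)/2}\,\tau_1^{p-2}/\Gamma\ge c\,(\Gamma/\mu)^\alpha/\mu,
\]
we have $\eta\ge c(\mathcal R_n\wedge\Gamma^{-1})$.

\medskip\noindent\emph{Part (b).} For unit vectors, $\|a\bbeta-a'\bbeta'\|_2^2=(a-a')^2+aa'\|\bbeta-\bbeta'\|_2^2$. So the models $P_{\bv}$ make $\mu\eta/3$ an unavoidable error for $\tbeta_1$. Next, for large $L$,
\[
\mathrm{KL}(Q_0,Q_1)\vee\mathrm{KL}(Q_1,Q_0)\le\frac{\tau_2^{-p}}2+o(1)\le\frac{\log2}{2n}.
\]
By \eqref{eq:g}, the values of $\mu_1$ in these two models differ by $2^{-3/2}C_0^{-2}\Gamma\tau_2^{2-p}+o(1)\ge c\Gamma n^{-(1-2/p)}$. The larger of the two resulting unavoidable errors is at least half their sum. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

In both parts $\epsilon$ is an independent standard normal variable. We exhibit two models with bounded moments whose $n$-sample laws are within total variation distance $1/4$. Half the distance between their indices is then an unavoidable error. A constant rescaling, as in the previous proof, gives the normalization of Assumption~\ref{ass:mom}.

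\medskip\noindent\emph{Part (a).} For $\tau\ge2$, let the entries of $\bx$ be independent with law
\[
(1-\tau^{-2})N(0,\tau^2)+\tau^{-2}N(0,\tau^{-2}).
\]
Take the link $\varphi(t)=\tau g(\tau t)$ and the index $\be_1$ or $\be_2$. Jensen's inequality gives $\E S_j^2\le2$. The density of the first component is at most $1/\tau$, so $\E\varphi(x_1)^2\le\int g^2+1$. By \eqref{eq:g}, $\mu_1\ge2^{-3/2}$.

As $\tau\to\infty$, $\varphi(x_1)$ and $\varphi(x_2)$ tend to zero in probability. The total variation distance between the two $n$-sample laws is at most $n\,\E[1\wedge|\varphi(x_1)-\varphi(x_2)|]$, which is below $1/4$ for large $\tau$. The indices are at distance $\sqrt2$.

\medskip\noindent\emph{Part (b).} Let $\pi=1/(4n)$ and $\bv=d_2^{-1/2}(1,\dots,1)^\top$. With probability $\pi$, let $\bz=\pm\bv/\sqrt\pi$ with a uniform sign. Otherwise let $\bz\sim N(0,(\bm I-\bv\bv^\top)/(1-\pi))$. Then $\E\bz=0$ and $\bSigma=\bm I$. Since $\pi d_2\ge\pi^{2/p}$, we have $\E|z_k|^p\le C+\pi(\pi d_2)^{-p/2}\le C+1$.

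With $\bx\sim N(0,\bm I)$, consider the two models
\[
y=z_1x_1\pm\frac{x_2}{d_2}\sum_{k=1}^{d_2}z_k+\epsilon .
\]
They have the form \eqref{eq:model} with linear links, $\tbeta_1=\be_1\pm\be_2/d_2$, and $\tbeta_k=\pm\be_2/d_2$ for $k\ge2$. The average $d_2^{-1}\sum_kz_k$ equals $z_1$ on the event of probability $\pi$ and is zero otherwise. So $\|y\|_{L_p}\le C$, and the two samples coincide with probability at least $1-n\pi=3/4$. The two values of $\sbeta_1$ are at distance at least $1/d_2\ge c\,n^{-(1-2/p)}$. \qed

\end{document}
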